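# Borrowing CASL Proofs for Structured Specifications of Simple UML State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenberger, Bensalem, Knapp, and Roggenbach embed simple UML state machines into a hybrid modal logic $\mathcal M^\downarrow_{\mathcal D}$ and translate this logic into CASL. A property whose translation is valid can nevertheless fail for the machine. We construct a theoroidal comorphism that preserves and reflects entailment, consistency, and refinement for all specifications built by union, translation, and hiding along arbitrary signature morphisms. The usual criterion for such a result, model expansiveness together with weak exactness, is met by no comorphism from $\mathcal M^\downarrow_{\mathcal D}$ to first-order logic with sort generation constraints. For $n$ events and $m$ attributes our comorphism uses $(1+o(1))(3^n+m2^n)$ symbols. Given at least two data values, this is asymptotically optimal among comorphisms into that logic which reflect entailment for these specifications. If all morphisms are injective, and disjunctions are taken up to order and repetition, linearly many symbols suffice for entailment.

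## 1 Introduction

Institution theory allows specification languages to share proof tools. A comorphism translates a proof obligation into another logic, where a prover is available. This is of use only if a successful proof there establishes the original obligation, a property known as *borrowing* [3]. Borrowing does not follow from the satisfaction condition: the translation may lose the very models that refute the obligation.

In this paper we study borrowing for simple UML state machines. Rosenberger, Bensalem, Knapp, and Roggenbach [13] capture such machines in an institution $\mathcal M^\downarrow_{\mathcal D}$, here abbreviated to $\mathcal M$. Their main theorem states that there is a theoroidal comorphism from $\mathcal M$ to CASL. We strengthen this theorem by constructing a comorphism with a surjective model translation under which the models of *every structured specification* correspond exactly to those of its translation. Entailment, consistency, and refinement can therefore all be borrowed. The target is the institution $\mathrm{CFOL}^=$. We add one sort generation constraint to the data specification and do not use CASL's structured free construct.

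We also determine what any such encoding into $\mathrm{CFOL}^=$ must cost. Sort generation cannot be avoided if infinite sets of axioms are allowed. No model-expansive comorphism is weakly exact. Our signatures have asymptotically the least possible size, provided that there are two data values and that hiding along non-injective morphisms is allowed. For injective morphisms we give a linear encoding that borrows entailment.

Compared to [13], we keep the logic and change the encoding. This is necessary, since the encoding of [13] fails to reflect entailment already for a machine with one state (Sect. 3.4). Later work extends the logic and its translation to communicating machines [14], and studies related institutions with regular actions [10] and parameterised events [9]. We know of no borrowing theorem for these logics. Our construction covers regular actions as well, but we do not treat communication.

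Compared to the general theory, the difficulty is that reducts in $\mathcal M$ discard configurations which become unreachable. Diaconescu and Madeira [4] give conservative first-order encodings of hybridised institutions, where reducts keep the set of worlds. Borrowing for structured specifications is usually derived from weak exactness [2,12], which is unavailable here. We replace it by a Löwenheim–Skolem argument. From the literature we take the standard translation of modal logic [1], the coding of paths by finite sequences as in dynamic logic [8], and, for the lower bound, a variant of the notion of support [5].

Section 2 recalls institutions and borrowing, and Sect. 3 the logic and its machines. Section 4 constructs the comorphism. Section 5 proves the impossibility results and lower bounds. Section 6 gives the linear encoding and applies the results to machines, and Sect. 7 concludes.

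## 2 Background on Institutions

### 2.1 Institutions and Theoroidal Comorphisms

An *institution* [6] has a category of signatures and, for each signature $\Sigma$, a class of structures, a set of sentences, and a satisfaction relation. A morphism $\sigma:\Sigma\to\Sigma'$ acts functorially on sentences, $\rho\mapsto\sigma\rho$, and contravariantly on structures, $M'\mapsto M'|\sigma$, such that $M'|\sigma\models\rho$ iff $M'\models\sigma\rho$. As the structure categories of [13] are discrete, we disregard homomorphisms. A *presentation* is a signature with a set of axioms. A presentation morphism is a signature morphism whose reducts take models to models.

A *theoroidal comorphism* $\nu$ [7] maps source signatures functorially to target presentations $\nu(\Sigma)$. It maps $\Sigma$-sentences $\rho$ to sentences $\nu(\rho)$ over $\nu(\Sigma)$, and models $N$ of $\nu(\Sigma)$ to $\Sigma$-structures $\nu(N)$, subject to

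- (C1) $\nu(\sigma\rho)=\nu(\sigma)\nu(\rho)$;
- (C2) $\nu(N'|\nu(\sigma))=\nu(N')|\sigma$;
- (C3) $\nu(N)\models\rho$ iff $N\models\nu(\rho)$.

It is *model-expansive* if every $\Sigma$-structure has the form $\nu(N)$. It is *weakly exact* if, whenever $M'|\sigma=\nu(N)$ for $\sigma:\Sigma\to\Sigma'$, some model $N'$ of $\nu(\Sigma')$ has $\nu(N')=M'$ and $N'|\nu(\sigma)=N$.

### 2.2 Structured Specifications and Borrowing

*Structured specifications* [15] are finite terms formed as follows, where $\sigma:\Sigma\to\Sigma'$ is any signature morphism.

- A basic specification $\langle\Sigma,\Phi\rangle$ has the models of $\Phi$.
- A union $SP_1\cup SP_2$ over a common signature has the common models.
- For $SP$ over $\Sigma$, the translation $SP\ \mathbf{with}\ \sigma$ has the models $M'$ with $M'|\sigma\in\mathrm{Mod}(SP)$.
- For $SP'$ over $\Sigma'$, the hiding (or derivation) $SP'\ \mathbf{hide}\ \sigma$ has the models $M'|\sigma$ with $M'\in\mathrm{Mod}(SP')$.

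Thus $M\in\mathrm{Mod}(SP)$ iff there is a *witness* with root $M$. By this we mean a family of structures $M_t$, one for each node $t$ of the syntax tree, such that the leaves satisfy their axioms and, along every edge, one structure is the prescribed reduct of the other. For unions the reduct is along the identity.

The specification $\nu(SP)$ is obtained by translating all signatures, sentences, and morphisms, and imposing the axioms of $\nu(\Sigma_t)$ at each node $t$. By (C2) and (C3), $\nu$ maps witnesses to witnesses, so

$$N\in\mathrm{Mod}(\nu(SP))\ \Longrightarrow\ \nu(N)\in\mathrm{Mod}(SP).\tag{1}$$

Hence $SP\models\rho$ implies $\nu(SP)\models\nu(\rho)$. We say that $\nu$ *reflects entailment* if the converse holds for all $SP$ and $\rho$.

We call $\nu$ *transparent* if it is model-expansive and the converse of (1) holds for all $SP$ and all models $N$ of $\nu(\Sigma)$, where $\Sigma$ is the signature of $SP$. Then $\mathrm{Mod}(\nu(SP))$ is the preimage of $\mathrm{Mod}(SP)$ under a surjection. Consequently,

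$$\begin{aligned}
SP\models\rho&\iff\nu(SP)\models\nu(\rho),\\
\mathrm{Mod}(SP)\neq\emptyset&\iff\mathrm{Mod}(\nu(SP))\neq\emptyset,\\
\mathrm{Mod}(SP')\subseteq\mathrm{Mod}(SP)&\iff\mathrm{Mod}(\nu(SP'))\subseteq\mathrm{Mod}(\nu(SP)).
\end{aligned}\tag{2}$$

Model-expansive, weakly exact comorphisms are transparent [2,12].

### 2.3 CASL and the Institution $\mathrm{CFOL}^=$

$\mathrm{CFOL}^=$ [12] is many-sorted first-order logic with equality and non-empty carriers, extended by *sort generation constraints*. Such a constraint says that certain sorts are generated by certain operations. The *symbols* of a signature are its sorts, operations, and predicates, and $N(t)$ is the interpretation of the symbol $t$ in $N$.

We use three elementary properties, which hold for constraints as well as for first-order sentences. Satisfaction is invariant under isomorphism. The truth of a sentence depends only on the interpretation of the symbols occurring in it. Translation along a signature morphism replaces these symbols position by position.

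## 3 Simple UML State Machines and Their Logic

The definitions in this section are those of [13].

### 3.1 Event/Data Signatures and Structures

Fix a set $\mathcal D$ of data values and a finite $\mathrm{CFOL}^=$-presentation $Dt$ with a sort $dt$. In each model of $Dt$ the carrier of $dt$ is identified with $\mathcal D$ by a given bijection, and the truth of first-order formulæ with free variables of sort $dt$ is independent of the model. We assume that $Dt$ has a countable model. For consistent $Dt$ this is automatic, by the Löwenheim–Skolem theorem for $L_{\omega_1\omega}$.

A *signature* $\Sigma=(E,A)$ has a finite set $E$ of events $e(X)$, each with a finite set $X$ of parameters, and a finite set $A$ of attributes. We list parameters in a fixed order and keep attribute names apart from variable names. A morphism maps events to events with the same parameters and attributes to attributes. It need not be injective. *State predicates* $\phi$ are first-order $Dt$-formulæ over attributes and parameters. *Transition predicates* $\psi$ may also use primed attributes, which refer to the target of a transition.

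A $\Sigma$-*structure* $M=(\Gamma,R,\Gamma_0,\omega)$ consists of

- a set $\Gamma$ of configurations $(c,d)$, with *control state* $c$ and *data name* $d$;
- relations $R_{e(\beta)}\subseteq\Gamma^2$ for $e(X)\in E$ and $\beta:X\to\mathcal D$;
- a non-empty set $\Gamma_0\subseteq\Gamma$ of initial configurations, which share their control state and from which all of $\Gamma$ is reachable;
- a labelling $\omega:\Gamma\to\mathcal D^A$ that depends only on the data name.

We call the control states and data names occurring in $\Gamma$ the *identifiers* of $M$. For $F\subseteq E$, let $\Gamma^F(M,\gamma)$ be the set of configurations reachable from $\gamma$ by zero or more transitions with events in $F$. Let $\Gamma^F(M)$ be the union of these sets over $\gamma\in\Gamma_0$.

The reduct $M'|\sigma$ has the configurations $\Gamma^{\sigma E}(M')$ and the same initial configurations as $M'$. On these configurations it interprets $e$ and $a$ as $M'$ interprets $\sigma e$ and $\sigma a$. Thus a configuration $\gamma$ of $M'|\sigma$ has as its $e(\beta)$-successors exactly its $(\sigma e)(\beta)$-successors in $M'$. By induction on paths,

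$$\Gamma^F(M'|\sigma,\gamma)=\Gamma^{\sigma F}(M',\gamma),\qquad\Gamma^F(M'|\sigma)=\Gamma^{\sigma F}(M').\tag{3}$$

### 3.2 Formulæ and Satisfaction

Formulæ are evaluated at a configuration $\gamma$ under an assignment $v$ of control states to state variables. They are built by $\neg$ and $\vee$ from the following forms.

- A state predicate $\varphi$ without parameters holds if $\omega(\gamma)$ satisfies it.
- A state variable $s$ holds if $v(s)$ is the control state of $\gamma$.
- ${\downarrow}s.\varrho$ holds if $\varrho$ does after binding $s$ to the control state of $\gamma$.
- $(@^Fs)\varrho$ holds if $\varrho$ does at all members of $\Gamma^F(M)$ with control state $v(s)$.
- $\Box^F\varrho$ holds if $\varrho$ does throughout $\Gamma^F(M,\gamma)$.
- $\langle e(X)/\!\!/\psi\rangle\varrho$ holds if, for some $\beta$, an $e(\beta)$-transition from $\gamma$ satisfies $\psi$ and leads to $\varrho$.
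- $\langle\!|e(X):\phi/\!\!/\psi|\!\rangle\varrho$ holds if such a transition exists for each $\beta$ that satisfies $\phi$ at $\gamma$.

The duals of $\Box^F$ and $\langle e(X)/\!\!/\psi\rangle$ are $\Diamond^F$ and $[e(X)/\!\!/\psi]$. We omit $F$ when $F=E$, and $\psi$ when it is true. Sentences are closed formulæ and hold in $M$ if they hold at all initial configurations. Morphisms act on formulæ by replacing events, sets of events, and attributes by their images. This yields the institution $\mathcal M$ [13, Thm. 1].

### 3.3 Representing Simple UML State Machines

A *simple UML state machine* $U$ has control states $c_0,\dots,c_k$, an initial state predicate $\varphi_0$, and a finite set $T$ of transition specifications $(c,\phi,e(X),\psi,c')$. We assume that the idle loops for input-enabledness have been added to $T$.

A structure is a *model* of $U$ if its control states can be identified bijectively with those of $U$ such that:

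- the initial configurations have control state $c_0$ and satisfy $\varphi_0$;
- for each $(c,\phi,e(X),\psi,c')\in T$, each configuration with control state $c$, and each $\beta$ satisfying $\phi$ there, some $e(\beta)$-transition to control state $c'$ satisfies $\psi$;
- each $e(\beta)$-transition from control state $c$ to $c'$ satisfies $\phi\wedge\psi$ for some $(c,\phi,e(X),\psi,c')\in T$.

The characterising sentence in [13] ranges over subsets of $T$. We use one of polynomial size. Take the $c_i$ as state variables, write $\mathsf E\varrho$ for $\neg(@c_0)\neg\Diamond\varrho$, and let $\chi_{c,e,c'}$ be the disjunction of $\phi\wedge\psi$ over all $(c,\phi,e(X),\psi,c')\in T$. Put

$$\begin{aligned}
\varrho_U={}&\varphi_0\wedge{\downarrow}c_0.\,\mathsf E{\downarrow}c_1.\cdots\mathsf E{\downarrow}c_k.\Big(\bigwedge_{c\ne c'}(@c)\neg c'\ \wedge\bigwedge_{(c,\phi,e(X),\psi,c')\in T}(@c)\langle\!|e(X):\phi/\!\!/\psi|\!\rangle c'\\
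&\wedge\bigwedge_{c,\,e(X)}(@c)\big([e(X)]\textstyle\bigvee_{c'}c'\ \wedge\ \bigwedge_{c'}[e(X)/\!\!/\neg\chi_{c,e,c'}]\neg c'\big)\Big).
\end{aligned}$$

**Lemma 1.** *The models of $U$ are the structures satisfying $\varrho_U$.*

*Proof.* With $c_0$ bound to the initial control state, $\mathsf E\varrho$ says that some configuration satisfies $\varrho$. So the prefix chooses control states of the structure for $c_1,\dots,c_k$. The first conjunct in the bracket makes the choice injective. The formulæ $(@c)[e(X)]\bigvee_{c'}c'$ say that the chosen states are closed under transitions, which by reachability means that the choice is surjective. The remaining conjuncts are the three conditions above. ∎

### 3.4 The Existing Translation

In [13], configurations are encoded by a free type whose constructor takes a control state and one value per attribute. Data names are thereby lost.

*Example 1.* Let $\mathcal D=\mathbb N$. Consider the machine with one attribute $a$, initial predicate $a=0$, one control state $c_0$, and the single transition specification $(c_0,\mathrm{true},e,\mathrm{true},c_0)$. Put

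$$\chi=(a=0\wedge\langle e/\!\!/a'=1\rangle\mathrm{true}),\qquad\rho={\downarrow}s.\big(\chi\to(@s)(a=0\to\chi)\big).$$

The translation of $\rho$ in [13] is valid, because there any two configurations with the same control state and $a=0$ are equal. However, the machine has the model $\gamma_0\to\gamma_1\to\gamma_2\to\gamma_2$, with initial configuration $\gamma_0$ and values $0,1,0$ for $a$. Here $\chi$ holds at $\gamma_0$ and fails at $\gamma_2$, so $\rho$ fails.

There is a second problem. Adding an attribute changes the arity of the constructor, so no CASL signature morphism maps the old constructor to the new one. The action on morphisms asserted in [13] is thus not available in general. Neither problem affects the satisfaction condition proved there for a fixed signature.

## 4 A Transparent Comorphism from $\mathcal M$ to CASL

The construction rests on two ideas. Each predicate is indexed by a set $G$ of events and records only what happens on $G$-reachable configurations. A CASL reduct then forgets exactly what an $\mathcal M$-reduct forgets. Moreover, every model keeps a reserve of unused identifiers, large enough to accommodate hidden behaviour.

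### 4.1 The Frame

The presentation $\mathrm{Base}$ extends $Dt$ by a fresh free type $\mathrm{Nat}::=0\mid\mathrm{suc}(\mathrm{Nat})$ with its order, a sort $\mathrm{Id}$, and operations

$$\mathrm{lv}:\mathrm{Id}\to\mathrm{Nat},\qquad\mathrm{new}:\mathrm{Nat}\times\mathrm{Id}\to\mathrm{Id},\qquad\mathrm{at}:\mathrm{Id}\times\mathrm{Nat}\to\mathrm{Id}.$$

Its further axioms, universally closed like all axioms below, are

- (B1) $\mathrm{lv}(\mathrm{new}(k,u))=k$, and $\mathrm{new}(k,u)=\mathrm{new}(k,u')\Rightarrow u=u'$;
- (B2) $\exists q.\ \mathrm{at}(q,k)=u\wedge\forall j<k.\ \mathrm{at}(q,j)=\mathrm{at}(p,j)$.

A *base* is a model $B$ of this presentation, and $\mathrm{lv}(u)$ is the *level* of $u$. By (B1), $\mathrm{Id}^B$ is infinite and each level has $|\mathrm{Id}^B|$ elements. By (B2) and induction, every finite sequence in $\mathrm{Id}^B$ is an initial segment of some $\mathrm{at}(p,\cdot)$.

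**Lemma 2.** *For every set $W$ there is a base with countable $Dt$-part in which all elements of $W$ have level $0$.*

*Proof.* Let $\mathrm{Id}$ be a disjoint union of sets $I_0\supseteq W,I_1,I_2,\dots$ of the same infinite cardinality. Give $I_k$ level $k$, and let $\mathrm{new}(k,\cdot)$ be a bijection onto $I_k$. Let $p\mapsto\mathrm{at}(p,\cdot)$ enumerate the eventually constant sequences in $\mathrm{Id}$, of which there are $|\mathrm{Id}|$ many. ∎

A *configuration variable* $g$ is a pair $(g_c,g_d)$ of variables of sort $\mathrm{Id}$. For a formula $\theta(g,g')$ put

$$\theta^*(g,g')\ =\ \exists k,p.\ \mathrm{at}(p,0)=g\wedge\mathrm{at}(p,k)=g'\wedge\forall j<k.\ \theta(\mathrm{at}(p,j),\mathrm{at}(p,\mathrm{suc}(j))),$$

where $p$ is a pair and $\mathrm{at}$ acts componentwise. Over any base, $\theta^*$ defines the reflexive transitive closure of $\theta$.

A structure $M$ *fits* $B$ if its identifiers lie in $\mathrm{Id}^B$ and have bounded level. In that case let $[B,M]$ expand $B$ by the following predicates, for $F\subseteq G\subseteq E$, $e(X)\in G$, and $a\in A$.

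| Predicate | holds iff |
|---|---|
| $\mathrm{init}(\gamma)$ | $\gamma\in\Gamma_0$ |
| $\mathrm{trans}_{G,e}(\gamma,\beta,\gamma')$ | $\gamma\in\Gamma^G(M)$ and $(\gamma,\gamma')\in R_{e(\beta)}$ |
| $\mathrm{val}_{G,a}(\gamma,x)$ | $\gamma\in\Gamma^G(M)$ and $\omega(\gamma)(a)=x$ |
| $\mathrm{reach}_{G,F}(\gamma,\gamma')$ | $\gamma\in\Gamma^G(M)$ and $\gamma'\in\Gamma^F(M,\gamma)$ |

To axiomatise these expansions, abbreviate

$$\mathrm{step}_{G,F}(g,g')=\bigvee_{e(X)\in F}\exists X.\,\mathrm{trans}_{G,e}(g,X,g'),\qquad\mathrm{in}_G(g)=\exists g_0.\,\mathrm{init}(g_0)\wedge\mathrm{step}^*_{E,G}(g_0,g).$$

The *frame* $\mu(\Sigma)$ extends $\mathrm{Base}$ by the predicates of the table and the axioms

- (T1) $\exists g.\,\mathrm{init}(g)$, and $\mathrm{init}(g)\wedge\mathrm{init}(g')\Rightarrow g_c=g'_c$;
- (T2) $\mathrm{trans}_{G,e}(g,X,g')\Leftrightarrow\mathrm{in}_G(g)\wedge\mathrm{trans}_{E,e}(g,X,g')$;
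- (T3) $\mathrm{val}_{G,a}(g,x)\Leftrightarrow\mathrm{in}_G(g)\wedge\mathrm{val}_{E,a}(g,x)$;
- (T4) $\mathrm{in}_E(g)\Rightarrow\exists x.\,\mathrm{val}_{E,a}(g,x)$, and $\mathrm{val}_{E,a}(g,x)\wedge\mathrm{val}_{E,a}(g',x')\wedge g_d=g'_d\Rightarrow x=x'$;
- (T5) $\mathrm{reach}_{G,F}(g,g')\Leftrightarrow\mathrm{in}_G(g)\wedge\mathrm{step}^*_{E,F}(g,g')$;
- (T6) $\exists k.\,\forall g.\ \mathrm{in}_E(g)\Rightarrow\mathrm{lv}(g_c)<k\wedge\mathrm{lv}(g_d)<k$.

For $\sigma:\Sigma\to\Sigma'$, the morphism $\mu(\sigma)$ fixes $\mathrm{Base}$ and $\mathrm{init}$ and applies $\sigma$ to all indices. For instance, it sends $\mathrm{trans}_{G,e}$ to $\mathrm{trans}_{\sigma G,\sigma e}$. This is well-typed and functorial.

**Lemma 3.** *The models of $\mu(\Sigma)$ are exactly the $[B,M]$ where $M$ fits $B$, and $B$ and $M$ are uniquely determined. If $M'$ fits $B$, then so does $M'|\sigma$, and*
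$$[B,M']\,|\,\mu(\sigma)=[B,M'|\sigma].$$

*Proof.* In $[B,M]$ the formula $\mathrm{in}_G$ defines $\Gamma^G(M)$, so the axioms hold.

Conversely, let $N$ be a model with base $B$. Define $\Gamma$, $\Gamma_0$, $R$, and $\omega$ by $\mathrm{in}_E$, $\mathrm{init}$, the $\mathrm{trans}_{E,e}$, and the $\mathrm{val}_{E,a}$. By (T2) for $G=E$, transitions start in $\Gamma$, and hence they end in $\Gamma$. All of $\Gamma$ is reachable by the definition of $\mathrm{in}_E$. Axioms (T1) and (T4) give the conditions on $\Gamma_0$ and $\omega$. We obtain a structure $M$, which fits $B$ by (T6). Again $\mathrm{in}_G$ defines $\Gamma^G(M)$, so (T2), (T3), and (T5) give $N=[B,M]$. The rows of the table with $G=E$, together with $\mathrm{init}$, determine $M$.

For the last claim, the configurations of $M'|\sigma$ are among those of $M'$. By (3), we have $\Gamma^G(M'|\sigma)=\Gamma^{\sigma G}(M')$. At these configurations, successors, attribute values, and $F$-reachability in $M'|\sigma$ agree with their $\sigma$-counterparts in $M'$. So each row of the table agrees on both sides. ∎

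We define the model translation by $\mu([B,M])=M$.

### 4.2 Translating Formulæ

Let $a_1,\dots,a_r$ list the *occurrences* of attributes in a state predicate $\phi$ from left to right. Put

$$\phi^G(g)=\exists y_1,\dots,y_r.\ \bigwedge_{i=1}^r\mathrm{val}_{G,a_i}(g,y_i)\wedge\phi(y_1,\dots,y_r),$$

where $y_i$ replaces the $i$-th occurrence. Define $\psi^G(g,g')$ in the same way, using $g'$ for primed occurrences. With one variable per occurrence, these formulæ keep their shape when attributes are identified.

The translation $\tau_{G,g}$ carries a set $G$ of events that suffices to reach the current configuration $g$. It commutes with $\neg$ and $\vee$. With $H=G\cup\{e\}$, the other clauses are

$$\begin{aligned}
\tau_{G,g}(\varphi)&=\varphi^G(g)\\
\tau_{G,g}(s)&=(s=g_c)\\
\tau_{G,g}({\downarrow}s.\varrho)&=\exists s.\ s=g_c\wedge\tau_{G,g}(\varrho)\\
\tau_{G,g}((@^Fs)\varrho)&=\forall g_0,g'.\ \mathrm{init}(g_0)\wedge\mathrm{reach}_{F,F}(g_0,g')\wedge g'_c=s\Rightarrow\tau_{F,g'}(\varrho)\\
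\tau_{G,g}(\Box^F\varrho)&=\forall g'.\ \mathrm{reach}_{G\cup F,F}(g,g')\Rightarrow\tau_{G\cup F,g'}(\varrho)\\
\tau_{G,g}(\langle e(X)/\!\!/\psi\rangle\varrho)&=\exists X,g'.\ \mathrm{trans}_{H,e}(g,X,g')\wedge\psi^H(g,g')\wedge\tau_{H,g'}(\varrho)\\
\tau_{G,g}(\langle\!|e(X):\phi/\!\!/\psi|\!\rangle\varrho)&=\forall X.\ \phi^G(g)\Rightarrow\exists g'.\ \mathrm{trans}_{H,e}(g,X,g')\wedge\psi^H(g,g')\wedge\tau_{H,g'}(\varrho).
\end{aligned}$$

Auxiliary variables come from a reserved supply and are chosen by their position in the formula. For sentences put $\mu(\rho)=\forall g.\ \mathrm{init}(g)\Rightarrow\tau_{\emptyset,g}(\rho)$.

**Lemma 4.** *If $M$ fits $B$ and $\gamma\in\Gamma^G(M)$, then $M,v,\gamma\models\varrho$ iff $[B,M]$ satisfies $\tau_{G,g}(\varrho)$ under $v$ and $g\mapsto\gamma$.*

*Proof.* We use induction on $\varrho$, for all $G$ and $\gamma$. On $\Gamma^G(M)$ the predicates $\mathrm{val}_{G,a}$ give the attribute values, so $\phi^G$ and $\psi^G$ express $\phi$ and $\psi$ there. This settles state predicates. State variables, the binder, and the connectives are immediate.

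For $(@^Fs)\varrho$, initial configurations lie in $\Gamma^F(M)$. So the premise selects exactly the members of $\Gamma^F(M)$ with control state $v(s)$, and the induction hypothesis for $F$ applies to them.

For $\Box^F\varrho$, we have $\gamma\in\Gamma^{G\cup F}(M)$. So the premise selects exactly $\Gamma^F(M,\gamma)$. This set is contained in $\Gamma^{G\cup F}(M)$, where the hypothesis applies.

For the two transition modalities, $\gamma\in\Gamma^H(M)$. So $\mathrm{trans}_{H,e}$ gives exactly the $e$-transitions from $\gamma$. Their targets lie in $\Gamma^H(M)$, where $\psi^H$ is correct and the hypothesis applies. ∎

**Theorem 1.** *$\mu$ is a model-expansive theoroidal comorphism from $\mathcal M$ to $\mathrm{CFOL}^=$. Its presentations are finite and add one sort generation constraint to $Dt$. All translated sentences are first-order.*

*Proof.* By Lemma 3, $\mu(\sigma)$ is a presentation morphism and (C2) holds. Since $\sigma(G\cup F)=\sigma G\cup\sigma F$, induction on $\varrho$ gives $\mu(\sigma)\tau_{G,g}(\varrho)=\tau_{\sigma G,g}(\sigma\varrho)$, and hence (C1). Lemma 4 for $G=\emptyset$ gives (C3), as $\Gamma^\emptyset(M)=\Gamma_0$. By Lemma 2, every structure fits some base. The only added constraint is that for $\mathrm{Nat}$. ∎

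### 4.3 Translating Structured Specifications

A witness for $M\in\mathrm{Mod}(SP)$ may contain structures much larger than $M$. We shrink them so that they fit into the reserve of a given base. The tool is the downward Löwenheim–Skolem theorem [11]: in a countable signature, any subset $Y$ of a structure lies in an elementary substructure of size at most $|Y|+\aleph_0$.

**Lemma 5.** *Let $M\in\mathrm{Mod}(SP)$ have the set of identifiers $W$. Then some witness with root $M$ uses at most $|W|+\aleph_0$ identifiers in total.*

*Proof.* Take any witness $(M_t)$ with root $M$. By Lemma 2, all $M_t$ fit one base $B$ with countable $Dt$-part. By Lemmas 3 and 4, the structures $N_t=[B,M_t]$ form a witness for $\mu(SP)$.

Expand $B$ by disjoint copies of the predicates of all the finitely many $N_t$. Choose an elementary substructure of size at most $|W|+\aleph_0$ that contains $W$ and all elements of the sorts of $Dt$ and of $\mathrm{Nat}$. Let $N_t^\circ$ be its part belonging to the node $t$.

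The sort generation constraints of the frames concern only $Dt$ and $\mathrm{Nat}$, which are unchanged. All other frame axioms, and all translated axioms at the leaves, are first-order and thus hold in the respective $N_t^\circ$. The reduct equations between the $N_t$ are equalities of predicates and survive restriction. So $(N_t^\circ)$ is a witness for $\mu(SP)$, and $(\mu(N_t^\circ))$ is a witness for $SP$ of the required size.

At the root, the predicates of the table involve only data values and elements of $W$. They are therefore unchanged, and the root is still $M$. ∎

**Theorem 2.** *$\mu$ is transparent. In particular, the equivalences (2) hold for all structured specifications over $\mathcal M$, with arbitrary signature morphisms.*

*Proof.* By Theorem 1 only the converse of (1) remains. Let $N=[B,M]$ with $M\in\mathrm{Mod}(SP)$, and let $W$ be the set of identifiers of $M$. Choose a level $k$ above all levels of $W$. It is disjoint from $W$ and has $|\mathrm{Id}^B|\ge|W|+\aleph_0$ elements.

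Take a witness as in Lemma 5. Rename its identifiers by one injection that fixes $W$ and sends all others into level $k$. Such a renaming preserves satisfaction and commutes with reducts. We thus obtain a witness $(M_t)$ with root $M$ all of whose members fit $B$. By Lemmas 3 and 4, $([B,M_t])$ is a witness for $\mu(SP)$ with root $N$. ∎

*Remark.* Both theorems extend to modalities $\langle\alpha\rangle$ for regular expressions $\alpha$ over atomic actions $e(X)/\!\!/\psi$, as used in [10]. Let $H$ be $G$ together with the events of $\alpha$. Translate an atomic action to $\exists X.\,\mathrm{trans}_{H,e}(g,X,g')\wedge\psi^H(g,g')$, and sequence, choice, and iteration to relational composition, $\vee$, and $\theta^*$. An $\alpha$-path from $\Gamma^H(M)$ stays in this set, so Lemma 4 extends. The translation is still first-order and satisfies (C1), and the other proofs are unchanged.

## 5 Limits of Encodings into CASL

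Throughout this section, $\nu$ is an arbitrary theoroidal comorphism from $\mathcal M$ to $\mathrm{CFOL}^=$, and all events are parameterless.

### 5.1 Sort Generation and Weak Exactness

The first part of the next theorem is the familiar non-compactness argument for dynamic logic [8]. The second shows that no choice of encoding would allow Theorem 2 to be derived from the criterion of [2,12].

**Theorem 3.**

1. *If $\nu$ reflects entailment for basic specifications, including infinite ones, then its presentations or translated sentences contain a sort generation constraint.*
2. *If $\nu$ is model-expansive, then it is not weakly exact.*

*Proof.* (1) The sentences ${\downarrow}s.[e]^ks$ for $k\in\mathbb N$ together entail ${\downarrow}s.\Box^{\{e\}}s$. No finite subset does, as a long path that changes its control state only in the last step shows. If $\nu$ used only first-order sentences, compactness and reflection would yield such a subset.

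(2) Suppose that $\nu$ has both properties. Let $\Sigma_1$ have the event $e$ and $\Sigma_2$ the events $e,f$, with no attributes. Let $j:\Sigma_1\to\Sigma_2$ be the inclusion and $q:\Sigma_2\to\Sigma_1$ the unique morphism.

We claim that $\nu(q)$ is injective on sorts. Assume that it identifies two distinct sorts. Choose a model $N$ of $\nu(\Sigma_2)$ such that $\nu(N)$ has no transitions. Replace $N$ by an isomorphic copy in which the two sorts have different carriers. The copy still satisfies $\nu([e]\mathrm{false}\wedge[f]\mathrm{false})$. So $\nu(N)$ still has no transitions and is therefore a $q$-reduct. By weak exactness $N$ is a $\nu(q)$-reduct, so the two carriers coincide. This contradiction proves the claim.

As $\nu(q)\nu(j)$ is the identity, $\nu(j)$ is surjective on sorts. Take any model $N$ of $\nu(\Sigma_1)$. Its expansions along $\nu(j)$ have no new carriers and hence form a set. But the $\Sigma_2$-structures with $j$-reduct $\nu(N)$ form a proper class, since any number of fresh $f$-successors can be attached to an initial configuration. They cannot all be images of expansions of $N$. ∎

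### 5.2 The Size of Signatures

For $n$ events and $m$ attributes, $\mu(\Sigma)$ adds

$$3^n+n2^{n-1}+m2^n+1\tag{4}$$

predicates to $\mathrm{Base}$. We show that this is asymptotically optimal.

For a morphism $h$ and a symbol $t$, write $ht$ for $\nu(h)(t)$. For an event or attribute $z$ of $\Sigma$, let $\Sigma^z$ extend $\Sigma$ by a fresh copy $z^+$. Let $i:\Sigma\to\Sigma^z$ be the inclusion, and let $i_z$ differ from $i$ by sending $z$ to $z^+$. For a symbol $t$ of $\nu(\Sigma)$ put

$$\mathrm{dep}(t)=\{z\mid it\neq i_zt\}.$$

**Lemma 6.** *If $h,h':\Sigma\to\Sigma'$ agree on $\mathrm{dep}(t)$, then $ht=h't$. Moreover, $\mathrm{dep}(ht)\subseteq h(\mathrm{dep}(t))$, with equality if $h$ is bijective.*

*Proof.* Changing one argument at a time, we may assume that $h$ and $h'$ differ only at some $z\notin\mathrm{dep}(t)$. Extend $h$ to $k:\Sigma^z\to\Sigma'$ by $kz^+=h'z$. Then $ht=kit=ki_zt=h't$.

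If $y\notin h(\mathrm{dep}(t))$, then $ih$ and $i_yh$ agree on $\mathrm{dep}(t)$, so $y\notin\mathrm{dep}(ht)$. For bijective $h$, apply this to $h^{-1}$ as well. ∎

The next lemma is the key step. If two events or attributes can be told apart only after an event $e$ has occurred, then a symbol that tells them apart must depend on $e$. Call morphisms $h,h'$ *$\{z,w\}$-related* if, at each argument, their values are equal or both lie in $\{z,w\}$.

**Lemma 7.** *Let $\nu$ reflect entailment, and let $\Sigma$ have at least two events. Let $z\ne w$ be two events or two attributes of $\Sigma$, and $K$ a set of events containing neither. Let $h,h':\Delta\to\Sigma$ be $\{z,w\}$-related, and let $\rho$ be a $\Delta$-sentence. Suppose that some $\Sigma$-structure $M$*

- *satisfies $h\rho$ but not $h'\rho$, and*
- *for each $e\in K$, interprets $z$ and $w$ identically in its reduct to $\Sigma\setminus\{e\}$.*

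*Then some symbol $u$ occurring in $\nu(\rho)$ has $hu\ne h'u$ and $K\subseteq\mathrm{dep}(hu)\cup\mathrm{dep}(h'u)$.*

*Proof.* For $e\in K$, let $j_e:\Sigma\setminus\{e\}\to\Sigma$ be the inclusion. Let $p_e:\Sigma\setminus\{e\}\to\Sigma\setminus\{e,w\}$ send $w$ to $z$ and fix everything else. Put

$$SP=\langle\Sigma,\{h\rho\}\rangle\ \cup\ \bigcup_{e\in K}\big((\langle\Sigma\setminus\{e,w\},\emptyset\rangle\ \mathbf{hide}\ p_e)\ \mathbf{with}\ j_e\big).$$

The structure $M$ shows that $SP\not\models h'\rho$. So some model $N$ of $\nu(SP)$ fails $\nu(h'\rho)$. By (C2), (C3), and the satisfaction condition of $\mathcal M$, the sentence $\nu(\rho)$ holds in $N|\nu(h)$ and fails in $N|\nu(h')$. Hence some $u$ occurring in $\nu(\rho)$ has $N(hu)\neq N(h'u)$.

Assume that some $e\in K$ lies in neither $\mathrm{dep}(hu)$ nor $\mathrm{dep}(h'u)$. Let $r:\Sigma\to\Sigma$ send $e$ to another event and fix everything else. By Lemma 6, $rhu=hu$ and $rh'u=h'u$. The maps $rh$ and $rh'$ avoid $e$ and are $\{z,w\}$-related. So $rh=j_ek$ and $rh'=j_ek'$ for some $k,k'$ with $p_ek=p_ek'$. Since $N$ is a model of $\nu(SP)$, we have $N|\nu(j_e)=N'|\nu(p_e)$ for some $N'$. Therefore

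$$N(hu)=N'(p_eku)=N'(p_ek'u)=N(h'u),$$

a contradiction. ∎

**Theorem 4.** *Let $|\mathcal D|\geq2$, and let $\nu$ reflect entailment for all structured specifications. Let $\Sigma=(E,A)$ have $n\ge4$ parameterless events and $m$ attributes.*

1. *$\nu(\Sigma)$ has at least $(m+1)(2^n-1)-n$ symbols. This holds even if (C1) is not required of $\nu$.*
2. *$\nu(\Sigma)$ has at least $3^n-n^22^n+m(2^n-1)$ symbols.*

*Hence the least possible number of symbols is $(1+o(1))(3^n+m2^n)$ as $n\to\infty$, uniformly in $m$, and $\mu$ attains this asymptotic bound.*

*Proof.* (1) Let $G=\{e_1,\dots,e_k\}\subseteq E$ be non-empty, and let $z\in(E\setminus G)\cup A$. We find a symbol $t$ with $\mathrm{dep}(t)=G\cup\{z\}$.

Let $\Delta$ be the subsignature $G\cup\{z\}$, with inclusion $j$ into $\Sigma$. Over $\Sigma^z$, consider a path

$$\gamma_0\xrightarrow{e_1}\gamma_1\xrightarrow{e_2}\cdots\xrightarrow{e_k}\gamma_k$$

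with initial configuration $\gamma_0$, distinct data names, and one common value for all attributes. Modify it as follows.

- If $z$ is an event, add a $z^+$-loop at $\gamma_k$, and let $\rho=\Box^G[z]\mathrm{false}$.
- If $z$ is an attribute, change the value of $z^+$ at $\gamma_k$, and let $\rho=\Box^G[e_k/\!\!/z'\ne z]\mathrm{false}$.

The resulting structure satisfies $ij\rho$ but not $i_zj\rho$. Removing any event of $G$ makes $\gamma_k$ unreachable, after which $z$ and $z^+$ agree. So Lemma 7 applies over $\Sigma^z$ with $w=z^+$, $K=G$, $h=ij$, and $h'=i_zj$. For the resulting $u$, put $t=ju$. Then $it\ne i_zt$, so $z\in\mathrm{dep}(t)$. By Lemma 6, $G\subseteq\mathrm{dep}(t)\subseteq G\cup\{z\}$.

Counting the sets $G\cup\{z\}$ gives $2^n-n-1$ symbols that depend only on events, and $m(2^n-1)$ that depend on an attribute. Condition (C1) has not been used.

(2) It suffices to find $3^n-n^22^n$ symbols that depend only on events.

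*A family of symbols.* For non-empty sets of events $G$ and $F$ put $\rho_{G,F}=\Box^G{\downarrow}s.\Box^Fs$. Let $\Delta$ consist of two disjoint sets $G_\Delta,F_\Delta$ of $n$ events each, and let $\rho=\rho_{G_\Delta,F_\Delta}$. Let $u$ occur in $\nu(\rho)$. If $h:\Delta\to\Sigma$ maps $G_\Delta$ onto $G$ and $F_\Delta$ onto $F$, then by (C1) the symbol $hu$ stands at the corresponding position of $\nu(\rho_{G,F})$. It thus depends only on $G$ and $F$, and we denote it by $u_{G,F}$. For every $k:\Sigma\to\Sigma$,

$$k\,u_{G,F}=u_{kG,kF}.\tag{5}$$

*Choosing $u$.* Fix four events $z,w,e,f$, and put $G_0=\{z,w,e,f\}$, $F_0=\{z,e\}$, and $F_1=\{w,e\}$. Consider the path

$$\gamma_0\xrightarrow{e}\gamma_1\xrightarrow{f}\gamma_2\xrightarrow{w}\gamma_3$$

of distinct configurations, starting at $\gamma_0$, in which the control state changes only in the last step. It satisfies $\rho_{G_0,F_0}$ but not $\rho_{G_0,F_1}$. Without $e$, or without $f$, neither $z$ nor $w$ has a reachable transition.

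Choose $h$ with images $G_0$ and $F_0$, and obtain $h'$ by replacing the value $z$ by $w$ on $F_\Delta$. Lemma 7 with $K=\{e,f\}$ yields a $u$ with $u_{G_0,F_0}\ne u_{G_0,F_1}$ such that each of $e,f$ is a dependency of one of these two symbols. The transposition of $z$ and $w$ exchanges the two symbols and fixes $e$ and $f$. By Lemma 6, therefore, $e,f\in\mathrm{dep}(u_{G_0,F_0})$. We fix this $u$.

*Recovering $G$ and the partition.* Call $(G,F)$ *large* if $F\subseteq G$ and both $F$ and $G\setminus F$ have at least two elements. For a large pair, take any $x\in F$ and $y\in G\setminus F$. Let $k$ send $x$ to $z$, the rest of $F$ to $e$, $y$ to $w$, and the rest of $G\setminus F$ to $f$. By (5),

$$k\,u_{G,F}=u_{G_0,F_0}\ \ne\ u_{G_0,F_1}=k\,u_{G,(F\setminus\{x\})\cup\{y\}}.$$

So the transposition of $x$ and $y$ moves $u_{G,F}$. Transpositions within $F$ or within $G\setminus F$ fix it, again by (5).

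By Lemma 6, $\mathrm{dep}(u_{G,F})$ is contained in $G$, and its image under $k$ contains $e$ and $f$. Thus it meets both $F$ and $G\setminus F$. It is invariant under transpositions within either part, so it equals $G$. Consequently, for large pairs, the symbol $u_{G,F}$ determines $G$ and the unordered partition $\{F,G\setminus F\}$.

*Recovering $F$.* Let both parts have at least three elements, and assume $u_{G,F}=u_{G,G\setminus F}$. Take $x\in F$ and $y\in G\setminus F$, and apply the map that sends $y$ to $x$ and fixes everything else. This gives $u_{G',F}=u_{G',F'}$ for $G'=G\setminus\{y\}$ and $F'=(G'\setminus F)\cup\{x\}$. Both pairs are large. Their partitions differ, because $x$ shares its part with the rest of $F$ in the first but not in the second. This is a contradiction.

Hence the symbols $u_{G,F}$ with $F\subseteq G$ and $|F|,|G\setminus F|\ge3$ are pairwise distinct. Their number is at least

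$$3^n-2\sum_{l\le2}\binom nl2^{n-l}\ \ge\ 3^n-n^22^n.$$

The final claim follows by comparison with (4). ∎

The term $3^n$ relies on (C1) as an equation between sentences, whereas the exponential bound in part (1) does not. Suppose that disjunctions are taken up to order and repetition. Then one may drop the predicates $\mathrm{reach}_{G,F}$ and use $\mathrm{step}^*_{G,F}$ in the translation instead. Lemma 4 and Theorem 2 keep their proofs, and $1+(n/2+m)2^n$ predicates remain. This matches part (1) up to a factor $O(n)$.

## 6 Proving Properties of UML State Machines

The proof of Theorem 4 uses hiding along non-injective morphisms. For entailment from specifications with injective morphisms, a much smaller frame suffices.

Let $\lambda(\Sigma)$ extend $\mathrm{Base}$ by $\mathrm{init}$ with the axioms (T1), one predicate $\mathrm{trans}_e$ per event, and one operation $a:\mathrm{Id}\to dt$ per attribute. Morphisms act by renaming. For a model $N$, let $\lambda(N)$ be the part reachable from $\mathrm{init}$, labelled by $\omega(c,d)(a)=a^N(d)$. Obtain $\lambda(\rho)$ from $\mu(\rho)$ by the replacements

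$$\mathrm{trans}_{G,e}\mapsto\mathrm{trans}_e,\qquad\mathrm{val}_{G,a}(g,x)\mapsto a(g_d)=x,\qquad\mathrm{reach}_{G,F}\mapsto\mathrm{step}_F^*,$$

where $\mathrm{step}_F(g,g')=\bigvee_{e(X)\in F}\exists X.\,\mathrm{trans}_e(g,X,g')$. This frame adds $n+m+1$ symbols to $\mathrm{Base}$.

**Theorem 5.** *$\lambda$ is a model-expansive theoroidal comorphism, except that (C1) holds only up to order and repetition of disjuncts. If all morphisms in $SP$ are injective, then $SP\models\rho$ iff $\lambda(SP)\models\lambda(\rho)$.*

*Proof.* The axioms do not depend on $\Sigma$, so $\lambda(\sigma)$ is a presentation morphism. The reachable part of $N'|\lambda(\sigma)$ is $\Gamma^{\sigma E}(\lambda(N'))$, which gives (C2). The induction of Lemma 4 gives (C3), since successors of reachable configurations are reachable. Condition (C1) follows as before, apart from the disjunctions $\mathrm{step}_F$. Model expansiveness follows from Lemma 2, extending the labelling arbitrarily to unused identifiers.

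By (1), it remains to show that $SP\not\models\rho$ implies $\lambda(SP)\not\models\lambda(\rho)$. Take a witness $(M_t)$ for $SP$ whose root fails $\rho$.

First we separate configurations. In $M_t$, replace $\gamma=(c,d)$ by $(c,(\gamma,C))$, where $C$ is the connected component of $t$ among the nodes whose structures contain $\gamma$. This preserves satisfaction. Adjacent nodes rename shared configurations alike, so we still have a witness. Now each data name belongs to a single configuration, and the nodes containing a given configuration form a subtree. All nodes still have the same initial configurations.

Next, along each edge of the syntax tree, link every event and attribute with its image under the morphism of that edge. Call the connected components of these links *threads*. As the morphisms are injective and the graph is a tree, a thread has at most one member at each node. Its nodes form a subtree.

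Suppose that two nodes lie on a thread and both contain $\gamma$. Then so do all nodes between them. By the definition of reducts, the two members of the thread therefore have the same transitions from $\gamma$, or the same value at $\gamma$.

Choose a base containing all identifiers, and expand it to $N_t$ as follows.

- Interpret $\mathrm{init}$ by the common set of initial configurations.
- Interpret $\mathrm{trans}_e$ by the union of the transition relations of all members of the thread of $e$.
- Let $a(d)$ be the value that a member of the thread of $a$ gives to the configuration with data name $d$. If there is no such value, use a fixed default.

By the preceding observation, $a$ is well defined. Moreover, at every configuration of $M_t$, the structure $N_t$ has exactly the outgoing transitions and attribute values of $M_t$. So $\lambda(N_t)=M_t$. The interpretations depend only on threads, so the $N_t$ satisfy the reduct equations. Together with (C3), this makes them a witness for $\lambda(SP)$ whose root fails $\lambda(\rho)$. ∎

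Combining Lemma 1 with Theorems 2 and 5 gives the result for machines.

**Corollary 1.** *All models of a simple UML state machine $U$ over $\Sigma$ satisfy a sentence $\rho$ iff $\lambda(\rho)$ follows in $\mathrm{CFOL}^=$ from $\lambda(\Sigma)$ and $\lambda(\varrho_U)$. This proof obligation has size polynomial in $U$ and $\rho$. For structured specifications assembled from machines and sentences along arbitrary morphisms, $\mu$ preserves and reflects entailment, consistency, and refinement.*

In particular, the property of Example 1 no longer follows from the translated machine. A first-order prover can be given instances of the induction scheme for $\mathrm{Nat}$ in place of its generation constraint. These instances are consequences of the frame, so every proof found in this way establishes the original property. We do not claim that such proof search is complete.

## 7 Conclusions and Future Work

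We have strengthened the encoding of $\mathcal M^\downarrow_{\mathcal D}$ in CASL to a comorphism that borrows entailment, consistency, and refinement for specifications built by union, translation, and hiding. This is possible although no model-expansive comorphism into $\mathrm{CFOL}^=$ is weakly exact. With arbitrary morphisms and at least two data values, the size of our signatures is asymptotically optimal. With injective morphisms, a linear frame suffices for entailment.

The encodings have not been implemented. It also remains to extend them to the communicating machines of [14], and to determine the least size when translation is arbitrary but hiding is restricted to inclusions.
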